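# A Short Proof of the Fairness and Manipulation Bounds for *Goldilocks* Sortition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sortition algorithm *Goldilocks*$_1$ draws a quota-satisfying panel of $k$ people from $n$ volunteers while penalizing both high and low selection probabilities. The main theorem of Baharav and Flanigan (2024) bounds its fairness and manipulability when $c$ volunteers misreport their features. It treats $k$ as a constant, and assumes that under truthful reports everyone is on some valid panel and every group of identical volunteers has at least $c+k$ members. We give a short, elementary proof under the same assumptions. Its main step is a single mixing inequality, from which two substitutions give the bounds on the largest and smallest probabilities. The proof has explicit constants. It also improves the term $s/n^2$ in the fairness guarantee to $\sqrt{s}/n^{3/2}$, where $s$ is the smallest group size minus $c$. The bound on misappropriated seats is proved in the sense in which its authors apply it; we show that its literal reading needs an extra term.

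## 1 Introduction

The members of a *citizens' assembly* are chosen by lottery from a pool of volunteers, subject to demographic quotas. The quotas usually force some volunteers to have better chances than others, which threatens two ideals. A very small selection probability violates ***Fairness***. A very large one rewards lying about one's features, and so violates ***Manipulation Robustness***.

Baharav and Flanigan [2024] designed the objective *Goldilocks*$_1$ to address both threats. Their main result (Theorem 3) concerns a pool of $n$ agents, each of whom is on some valid panel of constant size $k$. The smallest group of identical agents has size $n_{min}$, and a coalition of $c\le n_{min}-k$ agents misreports. Write

$$s:=n_{min}-c,\qquad B:=\max\{\sqrt c/n,\ 1/s\}.$$

The theorem gives four guarantees:

1. No coalition member gains more than $O(B)$ probability.
2. No outsider loses more than $O(1/n_{min})$ probability.
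3. No feature-value gains more than $O(cB)$ expected seats beyond the slack in the quotas.
4. Every agent who remains on some valid panel has probability $\Omega(\min\{1/(n\sqrt c),\ s/n^2\})$.

Most of the work in their proof goes into carrying a good lottery from the truthful pool to the manipulated one. The lottery is converted into a distribution over panel compositions, and mass is moved onto new compositions. The resulting change in each group's total probability and size is then estimated, and the distribution is converted back. A separate lemma compares *Goldilocks*$_1$ with the outcome through an auxiliary measure of multiplicative deviation. This suggests two questions.

***Question 1:*** Can the guarantees be proved without carrying a lottery between the two pools?

***Question 2:*** Does a more direct argument give better guarantees?

### 1.1 Approach and Contributions

We answer both questions positively, under the assumptions above.

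**Two lotteries in the manipulated pool (Section 3).** We choose one panel for each agent of the manipulated pool. Averaging these panels gives a lottery that covers everyone. Using just one of them gives a lottery with a small maximum probability. Neither lottery involves weights or the truthful selection probabilities.

**One inequality for both ideals (Section 4).** We compare the optimum with a mixture of the covering lottery and an *arbitrary* lottery $\tau$. Taking $\tau$ to have a small maximum bounds the optimum's maximum. Taking $\tau$ to be the optimum itself makes the maximum cancel, which bounds the minimum. Because of this cancellation, $s/n^2$ improves to $\sqrt s/n^{3/2}$ in guarantee 4.

Lemma 1 and the proof of Theorem 1 are the entire argument, and they use no outside result.

**Tightness, and a correction (Section 4.1).** For fixed even $k$, each term of the improved fairness bound is attained up to a constant factor. We also clarify guarantee 3. It is printed with the actual gain $\mathsf{manip}_{int}$ in place of the bound $B$ on that gain, although its authors apply it with $B$ (see their Appendix C.1). The literal statement is false. We prove that it holds after adding $ck/n_{min}$, which gives guarantee 3 as stated above.

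### 1.2 Related Work

Flanigan et al. [2021a] introduced the framework of maximally equal selection probabilities, and Flanigan et al. [2024] introduced the three manipulation incentives. More recently, de Azevedo and Gölz [2026] gave maximum-entropy algorithms for objectives including *Goldilocks*, and proved manipulation bounds for the uniform distribution over valid panels. The only earlier proof we know of the theorem studied here is that of Baharav and Flanigan [2024].

We keep three of their ideas: covering a pool with one panel per agent (their Lemma 1), separating agents who report previously absent vectors, and observing that truthful panel compositions survive manipulation (both from the proof of their Theorem 2). Our tightness examples adapt their Example 2. Averaging over identical agents appears in Flanigan et al. [2021b, Claim B.6]. Mixing in a little of a distribution that covers every option is a standard device, familiar from the bandit algorithm Exp3 [Auer et al., 2002]. Our contribution is to build the cover directly in the manipulated pool and to derive both probability bounds from inequality (2) below.

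## 2 Model

We use the model of Baharav and Flanigan [2024].

**Instances and panels.** An instance $\mathcal I$ has a pool $[n]$, a panel size $k\ge1$, and quotas $\ell_{f,v}\le u_{f,v}$ for each value $v$ of each feature $f$. Agent $i$ has one value $f(i)$ per feature, and these values form her *feature vector*. A *valid panel* is a set of $k$ agents in which, for all $f,v$, the number with $f(i)=v$ lies in $[\ell_{f,v},u_{f,v}]$.

A *group* consists of all agents who share a feature vector present in the pool. Validity depends only on how many seats each vector receives. The truthful pool has at least two groups, so its smallest group size satisfies $n_{min}\le n/2$.

**Selection probabilities.** A distribution over valid panels induces an *assignment* $\pi$, where $\pi_i$ is the probability that $i$ is selected. An assignment is *anonymous* if it is constant on each group. As in the original model, $\Pi(\mathcal I)$ denotes the set of anonymous assignments induced in this way. This set is convex. Since the entries of any $\pi\in\Pi(\mathcal I)$ sum to $k$,

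$$\pi_i\le k/|T|\qquad\text{for every group } T \text{ and every } i\in T. \tag{1}$$

**The algorithm.** On a pool of $N$ agents, let $a:=k/N$ be the average probability. *Goldilocks*$_1$ realizes any assignment in $\Pi$ that minimizes $\max(\pi)/a+a/\min(\pi)$. Equivalently, it minimizes

$$\max(\pi)+\frac{a^2}{\min(\pi)}.$$

Throughout, $1/0=\infty$.

### 2.1 Ideals: *Manipulation Robustness* and *Fairness*

A coalition $C\subseteq[n]$ of size $c$ reports arbitrary feature vectors, and everyone else is truthful. This produces a manipulated instance $\tilde{\mathcal I}$. Let $\pi$ and $\tilde\pi$ be the outputs of *Goldilocks*$_1$ on $\mathcal I$ and $\tilde{\mathcal I}$. With each outer maximum or minimum ranging over all such coalitions and reports, define

$$
\begin{aligned}
\mathsf{manip}_{int}&:=\max\ \max_{i\in C}\ (\tilde\pi_i-\pi_i), &
\mathsf{manip}_{comp}&:=\max\ \max_{f,v}\sum_{i:f(i)=v}(\tilde\pi_i-\pi_i),\\
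\mathsf{manip}_{ext}&:=\max\ \max_{i\notin C}\ (\pi_i-\tilde\pi_i), &
\textsf{manip-fairness}&:=\min\ \min(\tilde\pi).
\end{aligned}
$$

Here $f(i)$ is the true value. If $c=0$, we set $\mathsf{manip}_{int}=0$. Asymptotic notation treats $k$ as a constant.

### 2.2 Excluded Agents

An agent on no valid panel has probability zero under every algorithm. We handle this as the original theorem does.

**Assumption 1.** *Every agent of the truthful instance $\mathcal I$ is on some valid panel.*

We also require $c\le n_{min}-k$, that is, $s\ge k$. Manipulators whose reports put them on no valid panel are deleted from $\tilde{\mathcal I}$ before the algorithm runs. They receive probability zero and are not counted in $\min(\tilde\pi)$. From now on, $N\le n$ is the number of agents remaining in $\tilde{\mathcal I}$.

## 3 *Existence* of Two Useful Lotteries

Fix $\mathcal I$ satisfying Assumption 1, a coalition $C$ of size $c\le n_{min}-k$, and its reports. Call an agent *old* if her reported vector occurs in $\mathcal I$, and *new* otherwise. At most $c$ agents are new.

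Intuitively, old agents belong to large groups, so (1) caps their probabilities in every lottery. Only the new agents need care, and we seat them only on panels chosen for new agents.

**Lemma 1.** *We have $N\ge n/2$, and there are $\sigma,\rho\in\Pi(\tilde{\mathcal I})$ with*

$$\max(\sigma)\le k/s,\qquad \min(\rho)\ge 1/N,\qquad \max(\rho)\le\max\{c/N,\ k/s\}.$$

*Proof.* **Choose one panel per agent.** Every vector occurring in $\mathcal I$ is still reported by at least $s\ge k$ agents. Hence any valid panel of $\mathcal I$ can be refilled with old agents, keeping the number of seats for each vector. The refilled panel can include any prescribed agent who reports one of its vectors. By Assumption 1, each old agent $i$ is therefore on a valid panel $K_i$ of old agents only.

In particular, only new agents are deleted, so $N\ge n-c\ge n/2$. For each remaining new agent $i$, let $K_i$ be any valid panel containing $i$.

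**Shuffle and average.** Permute each group of $\tilde{\mathcal I}$ uniformly at random. The image of $K_i$ is a valid panel, and it contains each member of a group $T$ with probability $|K_i\cap T|/|T|$. Call this assignment $p^i\in\Pi(\tilde{\mathcal I})$. Set

$$\sigma:=p^{i_0}\ \text{ for some old agent } i_0,\qquad \rho:=\frac1N\sum_i p^i .$$

By (1), old agents receive at most $k/s$ under both. A new agent receives nothing from $p^i$ when $i$ is old, so she receives $0$ under $\sigma$ and at most $c/N$ under $\rho$. Finally, each member of a group $T$ receives at least $1/|T|$ from each of the $|T|$ assignments $p^i$ with $i\in T$. Thus $\min(\rho)\ge1/N$. ∎

## 4 Guarantees for *Goldilocks*$_1$: *Manipulation Robustness* and *Fairness*

**Theorem 1 (Upper Bound).** *Let $\mathcal I$ satisfy Assumption 1, let $0\le c\le n_{min}-k$, and put $s=n_{min}-c$. Then Goldilocks$_1$ satisfies*

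$$
\begin{aligned}
\mathsf{manip}_{int}&\le \frac{4k\sqrt c}{n}+\frac{3k^2}{s},\\
\mathsf{manip}_{ext}&\le \frac{k}{n_{min}},\\
\mathsf{manip}_{comp}&\le c\Big(\mathsf{manip}_{int}+\frac{k}{n_{min}}\Big)+\max_{f,v}\,(u_{f,v}-\ell_{f,v}),\\
\textsf{manip-fairness}&\ge \frac12\min\Big\{\frac{k}{n\sqrt c},\ \frac{\sqrt s}{n^{3/2}}\Big\}.
\end{aligned}
$$

Guarantees 1–4 follow, since $1/n_{min}\le B$ and $\sqrt s/n^{3/2}\ge s/n^2$.

*Proof.* Fix a coalition $C$ and its reports, and take $\sigma,\rho$ from Lemma 1. Put

$$a:=k/N,\qquad R:=\max\{c,\ k^2N/s\},\qquad \varepsilon:=k/\sqrt R .$$

Since $s\le n/2\le N$, we have $\varepsilon\le1$. The entries of $\rho$ lie in $[1/N,\ R/N]$, so those of $\varepsilon\rho$ lie in $[a/\sqrt R,\ a\sqrt R]$.

**The mixing inequality.** For any $\tau\in\Pi(\tilde{\mathcal I})$, the mixture $(1-\varepsilon)\tau+\varepsilon\rho$ belongs to $\Pi(\tilde{\mathcal I})$. Its maximum is at most $\max(\tau)+a\sqrt R$, and its minimum is at least $a/\sqrt R$. Optimality of $\tilde\pi$ gives

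$$\max(\tilde\pi)+\frac{a^2}{\min(\tilde\pi)}\ \le\ \max(\tau)+2a\sqrt R\qquad\text{for all }\tau\in\Pi(\tilde{\mathcal I}). \tag{2}$$

**Taking $\tau=\tilde\pi$ bounds the minimum.** The maxima in (2) cancel, leaving

$$\min(\tilde\pi)\ \ge\ \frac{a}{2\sqrt R}\ =\ \frac12\min\Big\{\frac{k}{N\sqrt c},\ \frac{\sqrt s}{N^{3/2}}\Big\}.$$

As $N\le n$, this proves the bound on $\textsf{manip-fairness}$.

**Taking $\tau=\sigma$ bounds the maximum.** Using $N\ge n/2\ge s$,

$$\max(\tilde\pi)\ \le\ \frac ks+\max\Big\{\frac{2k\sqrt c}{N},\ \frac{2k^2}{\sqrt{Ns}}\Big\}\ \le\ \frac{4k\sqrt c}{n}+\frac{3k^2}{s}.$$

No agent gains more than $\max(\tilde\pi)$, so this proves the bound on $\mathsf{manip}_{int}$.

**The other two bounds follow by counting.** By (1), every truthful probability $\pi_i$ is at most $k/n_{min}$. No agent can lose more than this, which bounds $\mathsf{manip}_{ext}$.

It also follows that $\tilde\pi_i\le\mathsf{manip}_{int}+k/n_{min}$ for $i\in C$. An agent with $f(i)=v$ either reports $v$ or belongs to $C$, so the quotas give

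$$\sum_{i:f(i)=v}\tilde\pi_i\ \le\ u_{f,v}+c\Big(\mathsf{manip}_{int}+\frac{k}{n_{min}}\Big),\qquad \sum_{i:f(i)=v}\pi_i\ \ge\ \ell_{f,v}.$$

Subtracting bounds $\mathsf{manip}_{comp}$. ∎

### 4.1 On the Tightness of the Bounds

This subsection is not needed for Theorem 1. We first show that both terms of its fairness bound have the right order.

**Proposition 1 (Lower Bound).** *Fix an even $k$, and let $n\ge4k$ be a multiple of $4$. In each case below, there is an instance satisfying Assumption 1 on which Goldilocks$_1$ has the stated fairness.*

*(a) If $n_{min}=n/2$ and $2\le c\le n/4$, then $\textsf{manip-fairness}\in O(1/(n\sqrt c))$.*

*(b) If $c+k\le n_{min}\le n/4$ and $cs\le n$, then $\textsf{manip-fairness}\in O(\sqrt s/n^{3/2})$.*

*Proof.* Take two binary features, and give each value of each feature exactly $k/2$ seats. Every valid panel then seats the vectors $01$ and $10$ equally often.

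Suppose that $00$ and $11$ are each reported by at least $n/4$ agents, while $01$ and $10$ are reported by $x\ge1$ and $y\ge1$ agents. A panel with $k/2$ seats each for $00$ and $11$ is valid. It stays valid when one $00$ and one $11$ are replaced by a $01$ and a $10$, so nobody is deleted.

Shuffling the first of these panels within groups gives an assignment $\tau$ with $\max(\tau)\le2k/n$. By (2), $\max(\tilde\pi)\le4k\sqrt R/n$. The groups $01$ and $10$ have equal total probability, so

$$\min(\tilde\pi)\ \le\ \frac xy\max(\tilde\pi)\ \le\ \frac xy\cdot\frac{4k\sqrt R}{n}. \tag{3}$$

For (a), let the truthful pool have $n/2$ agents each of $00$ and $11$. One coalition member reports $01$, and the others report $10$. Then $x/y\le2/c$ and $R\le\max\{c,4k^2\}$, and (3) gives the claim.

For (b), let the truthful groups $00,11,01,10$ have sizes $n/4,\ n/4,\ n_{min},\ n/2-n_{min}$. Let $c$ agents with vector $01$ report $10$. Then $x/y\le4s/n$ and $R=k^2n/s$, and (3) again gives the claim. ∎

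Next, the term $k/n_{min}$ cannot be dropped from the third bound of Theorem 1, even at the cost of a constant factor on $c\cdot\mathsf{manip}_{int}$.

**Example 1 (gaining seats without gaining probability).** Let $k$ and $n$ be even, and let $1\le c\le n/2-k$. Take one binary feature, with $n/2$ agents and exactly $k/2$ seats for each value. The quotas have no slack, and each reported group shares its seats equally. Hence

$$\mathsf{manip}_{int}\ \le\ \frac{k}{n-2c}-\frac kn\ =\ \frac{2ck}{n(n-2c)}.$$

If $c$ agents with value $0$ report $1$, the remaining agents with value $0$ still hold $k/2$ seats. The manipulators' seats are additional, so

$$\mathsf{manip}_{comp}\ \ge\ \frac{ck}{n+2c}.$$

For $c\in o(n)$, this is not $O(c\cdot\mathsf{manip}_{int})$. Thus the printed bound $O(c\cdot\mathsf{manip}_{int})+\max_{f,v}(u_{f,v}-\ell_{f,v})$ fails when read literally. It holds with $B$ in place of $\mathsf{manip}_{int}$, by Theorem 1.

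## 5 Discussion

The original proof bounds both terms of the objective by the same quantity. A large maximum probability therefore weakens its fairness guarantee, even when the quotas make that maximum unavoidable. Inequality (2) avoids this loss by charging only for the *increase* in the maximum that is needed to cover everyone.

The inequality requires only convexity of $\Pi$ and an assignment $\rho$ with entries in $[1/N,R/N]$ for some $R\ge k^2$. It therefore also applies to pools whose groups are too small for Theorem 1. In any pool of $N$ agents who are all on valid panels, an arbitrary choice of panels $K_i\ni i$ gives such a $\rho$ with $R=\max\{N,k^2\}$. *Goldilocks*$_1$ then gives everyone probability at least $\frac12\min\{k/N^{3/2},\,1/N\}$. A natural next step is to find better covering lotteries for the pools that arise in practice, since (2) would turn them directly into instance-wise guarantees.
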